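# On matching without replacement at the threshold of inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper derives the limiting distribution of the estimator from optimal matching without replacement when the propensity score reaches, but does not exceed, one-half. With at most three covariates and squared distances, the estimator is root-$n$ consistent. If the score equals one-half on a region, the limit has an additional term, given by an obstacle problem driven by white noise. The term can make the limit biased and non-normal, and it vanishes only if the control response surface is harmonic on the region with respect to the covariate density.

## 1 Introduction

Matching without replacement gives each treated unit a control of its own, so it depends on the local supply of controls. Sävje (2022) shows that the supply fails where the propensity score exceeds one-half, and that the matching estimator is then generally inconsistent. The results that justify normal inference stay away from this threshold. Abadie and Imbens (2012) let the treated be a vanishing share of the sample, and Guo and Rothenhäusler (2023) bound the score below one-half by a fixed margin. Under such a margin, Jin (2026) proves that optimal matching on squared distances gives valid paired confidence intervals with up to three covariates, and that its bias need not be negligible with four.

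This paper asks what happens when there are just enough controls. That is the case wherever treatment is decided by a fair coin, as when an evenly randomized trial is pooled with a surrounding observational cohort. The population then has no shortage of controls, but every sample has chance shortages. It also has chance surpluses, and the matching must decide which controls to leave over.

The main result is that this decision moves the estimator by as much as its standard error. The marginal cost of matching one more treated unit, multiplied by $\sqrt n$, converges uniformly to a nonlinear function of white noise. That function determines where the leftover controls are, the imbalance in every smooth function of the covariates, and the limit of the estimator. The effect persists for scores within order $n^{-1/2}$ of one-half, and it is absent if the score only touches one-half on a null set.

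The closest probabilistic work concerns matchings that use every point. Caracciolo et al. (2014) proposed approximating them by a linear Poisson equation. Ambrosio et al. (2019), Goldman et al. (2021) and Goldman and Huesmann (2022) justified the approximation, the last obtaining a Gaussian limit for the displacements. Feng and Mordant (2026) derive limit laws for the cost. In the present problem the equation contains an unknown measure, the leftover controls, which the matching itself selects. Identifying that measure requires an approximation in the uniform norm, and this is the main technical step.

## 2 Illustration

Let a covariate $X$ be uniform on $[0,1]$. Units in $[1/4,3/4]$ are treated with probability $1/2$ and the others with probability $1/10$. Treatment has no effect, and the outcome is $-X^2$ plus independent normal noise with variance $\sigma^2$.

Across the middle interval, the running count of treated units minus controls is a random walk. A stretch with a surplus of controls can discard it. A stretch with a shortage must borrow from its neighbors. The matched controls are therefore more spread out than the treated units, and because the response is concave, their outcomes are too low.

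To quantify this, let $V$ be twice an integrated Brownian motion on the middle interval. Proposition 2 below shows that $\sqrt n$ times the estimation error converges to
$$
N(0,20\sigma^2/3)+\tfrac{10}{3}\times\{\text{area between $V$ and its greatest convex minorant}\},
$$
with independent terms. The area is positive with probability one, but the paired standard error reflects only the first term. The limiting coverage of the usual confidence interval thus tends to zero with $\sigma$.

## 3 Preliminaries

### 3.1 Notation and regularity conditions

We observe $n$ independent copies of $(X,W,Y)$, where $X\in\mathcal X\subset\mathbb R^d$ is a covariate, $W$ is a treatment indicator and $Y=Y(W)$. The target is $\tau=E\{Y(1)-Y(0)\mid W=1\}$. Write $\pi(x)=\Pr(W=1\mid X=x)$ and $\bar\pi=\Pr(W=1)$. Let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y$ given $X=x$ and $W=w$, and let $\tau(x)=\mu_1(x)-\mu_0(x)$.

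The sets of treated and control units are $\mathcal T$ and $\mathcal C$, with sizes $N_1$ and $N_0$. The optimal matching (Rosenbaum, 1989) is the injection $m:\mathcal T\to\mathcal C$ that minimizes
$$
\sum_{i\in\mathcal T}c(X_i,X_{m(i)}),\qquad c(x,y)=|x-y|^2/2.
$$
A linear change of coordinates covers squared Mahalanobis distances with a fixed matrix. The estimator and its paired variance estimator are
$$
\hat\tau=\frac1{N_1}\sum_{i\in\mathcal T}(Y_i-Y_{m(i)}),\qquad
\hat s^2=\frac n{N_1^2}\sum_{i\in\mathcal T}(Y_i-Y_{m(i)}-\hat\tau)^2 .
$$
Sample quantities are set to zero when undefined, which has exponentially small probability.

**Condition 1** (Covariate). The dimension is $d\le3$, the set $\mathcal X$ is compact and convex with nonempty interior, and $X$ has a density $f$ that is positive and infinitely differentiable on $\mathcal X$.

**Condition 2** (Just enough controls).

i. The score $\pi$ is bounded away from zero and is at most one-half.

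ii. The set $\{\pi=1/2\}$ lies in the interior of $\mathcal X$. It is the disjoint union of the closure of an open set $D$ with smooth boundary and a compact null set. Either part may be empty.

iii. The score is Lipschitz continuous on $\mathcal X\setminus\bar D$. It may jump at $\partial D$.

**Condition 3** (Outcomes). $Y(0)$ is independent of $W$ given $X$, $\mu_0\in C^2(\mathcal X)$, $\sigma_0^2$ is continuous, and $E(Y^4\mid X,W)$ is bounded.

### 3.2 The price of a match

Sävje (2022) points out that changing one unit can set off a long chain of rematches, although the set of matched controls is more stable. The total cost of such a chain turns out to be tractable.

**Definition 1.** When $N_1<N_0$, the *price* $u(x)$ is the increase in the optimal total cost when a treated unit is added at $x$.

The next lemma collects classical facts about assignment problems. The supplement contains the proofs of all results.

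**Lemma 1.** *Let $v_j\ge0$ be the increase in the optimal cost when control $j$ is removed, so $v_j=0$ if $j$ is left over. Almost surely, whenever the prices are defined:*

i. *$u(x)=\min_{j\in\mathcal C}\{c(x,X_j)+v_j\}$, and for $i\in\mathcal T$ the minimum at $x=X_i$ is attained by $m(i)$.*

ii. *For almost every $x$, a treated unit added at $x$ is matched to a control at $x-\nabla u(x)$.*

iii. *Removing a control, or adding a treated unit at almost any point, lowers $u$ nowhere. It changes the set of leftover controls only by deleting one member.*

### 3.3 An obstacle problem

Let $\zeta$ be white noise with intensity $f$, that is, the centered Gaussian process with $\operatorname{cov}\{\zeta(\varphi),\zeta(\psi)\}=\int\varphi\psi f$. For $\varphi$ vanishing outside $D$, the variable $\zeta(\varphi)$ is the limit of the chance imbalance $n^{-1/2}\sum_i(2W_i-1)\varphi(X_i)$. Define
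$$
L\varphi=-\tfrac12\operatorname{div}(f\nabla\varphi).
$$
Because $d\le3$, the equation $LV=\zeta$ on $D$ has a solution that is continuous on $\bar D$. Let $\xi_t$ be the diffusion with generator $-L$, and let $T_D$ be its exit time from $D$.

**Definition 2.** The *limiting price* is zero outside $D$, and for $x\in D$ it is
$$
U(x)=\sup_{T\le T_D}E_x\{V(x)-V(\xi_T)\}.\tag{1}
$$
The supremum is over stopping times, and $E_x$ averages over the diffusion started at $x$ with $V$ held fixed.

Two solutions $V$ differ by an $L$-harmonic function, so they give the same $U$. By the usual correspondence between stopping and obstacle problems, $U$ is the smallest continuous function with $U\ge0$ and $LU\ge\zeta$ on $D$. In the illustration, it is $V$ minus its greatest convex minorant.

Objects of this type are known from other models. Obstacle problems describe partial transport between fixed densities (Caffarelli and McCann, 2010) and the divisible sandpile (Levine and Peres, 2010). Bou-Rabee and Panagiotis (2026) obtain a Brownian stopping problem in white noise as the limit of the critical sandpile for $d\le3$. The sandpile satisfies a discrete obstacle problem exactly, whereas for matching the problem emerges only in the limit.

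## 4 Limiting distribution of the matching estimator

**Proposition 1.** *Given Conditions 1 and 2, $\sqrt n\,u$ converges in distribution to $U$ in the uniform norm on $\mathcal X$.*

The intuition is that matches point down the price gradient, so $Lu$ approximates the excess of treated units over matched controls. That excess is the chance imbalance plus the leftover controls, and controls are left over only where the price is zero.

**Proposition 2.** *Given Conditions 1 and 2, for every $\varphi\in C^2(\mathcal X)$,*
$$
\frac1{\sqrt n}\sum_{i\in\mathcal T}\{\varphi(X_i)-\varphi(X_{m(i)})\}\ \Rightarrow\ \int_D U\,L\varphi\,dx.\tag2
$$
*If Condition 3 also holds, then*
$$
\sqrt n(\hat\tau-\tau)\ \Rightarrow\ Z+B,\qquad B=\frac1{\bar\pi}\int_D U\,L\mu_0\,dx.
$$
*Here $Z$ is centered and jointly Gaussian with $\zeta$. Its variance is*
$$
s^2=\bar\pi^{-1}E\big[\sigma_1^2(X)+\sigma_0^2(X)+\{\tau(X)-\tau\}^2\mid W=1\big],
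$$
*and $\operatorname{cov}\{Z,\zeta(\varphi)\}=(2\bar\pi)^{-1}\int_D\{\tau(x)-\tau\}\varphi f\,dx$ for $\varphi$ vanishing outside $D$. Moreover, $\hat s^2\to s^2$ in probability.*

Taking $\varphi$ with compact support in $D$ shows where the leftover controls are. Their counting measure on $D$, divided by $\sqrt n$, converges to the nonnegative measure $LU-\zeta$.

If $D$ is empty, then $B=0$, so normal inference does not require a margin below one-half. Otherwise, it requires a special response surface.

**Corollary 1.** *Given Conditions 1–3:*

i. *$B=0$ almost surely if and only if $L\mu_0=0$ on $D$. In all other cases, $B$ is not constant.*

ii. *If $L\mu_0$ is nonnegative on $D$ and not identically zero, then $Z+B$ has positive mean and is not normal.*

iii. *If $\tau(x)$ is constant and $s>0$, the interval $\hat\tau\pm z_{1-\alpha/2}\hat s/\sqrt n$ has limiting coverage strictly below $1-\alpha$ unless $L\mu_0=0$ on $D$.*

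## 5 Propensity scores close to one-half

A sample cannot distinguish a score of one-half from one that differs by much less than $n^{-1/2}$. It is therefore natural to let the population drift.

**Proposition 3.** *Suppose Conditions 1–3 hold, and let $b$ be a bounded measurable function that vanishes outside $D$. Replace the score by $\pi+b/\sqrt n$, keeping the other parts of the population fixed, and center the estimator at the resulting treatment effect of the treated. Propositions 1 and 2 then hold with $V$ in (1) solving $LV=\zeta+2bf$.*

This describes the transition to inconsistency. Let $b$ be constant on $D$. As $b\to-\infty$, the limiting price tends uniformly to zero, and the normal limit returns. As $b\to\infty$, the ratio $U/b$ tends to the nonrandom solution of $Lw=2f$ with $w=0$ on $\partial D$. The extra error then becomes proportional to the excess of the score over one-half.

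## 6 Discussion

The conditions for consistency and for conventional inference differ at the threshold. In a region where treatment is a fair coin toss, the full treated and control groups are comparable. Discarding a vanishing fraction of the controls, chosen to improve the pairs, introduces a systematic error of the same order as the standard error.

A check of covariate means need not reveal the problem. If $f$ is constant on $D$, equation (2) gives negligible imbalance for linear functions, while the matched controls have the larger second moment. Practitioners whose estimated scores have a plateau near one-half have reason to examine nonlinear balance as well.

The proofs rely on squared distances and on $\{\pi=1/2\}$ staying away from the boundary of the support. They do not cover unsquared distances or an estimated distance matrix. The restriction to three dimensions cannot be dropped: for $d\ge4$, the field $V$ is not a function, and the examples of Jin (2026) have non-negligible imbalance even when $D$ is empty.

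# Supplement

## S1 Miscellaneous definitions and known results

Throughout, $n$ is large, $\theta=n^{-1/100000}$, and $C$ is a changing constant that does not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. The functions of covariates and treatments used below are bounded by polynomials in $n$ and the number of units. Such complements therefore contribute $O(n^{-k})$ to their expectations, and these contributions are not displayed.

Let $p_1=\pi f$ and $p_0=(1-\pi)f$, extended by zero outside $\mathcal X$. Let $P_1$, $P_0$ and $\Lambda$ put mass $1/n$ on each treated unit, each control and each leftover control, respectively. The imbalance after matching is $I=P_1-P_0+\Lambda$.

**Poisson sampling.** If the sample size is Poisson with mean $n$, the treated and controls form independent Poisson processes. The size equals $n$ with probability at least $1/(C\sqrt n)$, so statements that hold w.o.p. carry over to fixed sample sizes. Write $F^{+x}$ for the value of a statistic $F$ after adding a treated unit at $x$. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) states that, under Poisson sampling, an integrable family of statistics $F_x$ satisfies
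$$
E\int F_x\,P_1(dx)=E\int F_x^{+x}\,p_1(x)\,dx .
$$

**Empirical averages.** Under either sampling scheme, Bernstein's inequality gives, for every $q\ge2$,
$$
\Big\|\int\psi\,(dP_w-p_w\,dx)\Big\|_q\le C_q\big(n^{-1/2}\|\psi\|_{2}+n^{-1}\|\psi\|_\infty\big).\tag{S1}
$$
Let $r=n^{-3/10}$ and $\eta=n^{-1/25}$. Let $\mathcal E$ be the event that, for $w=0,1$, the measures $P_w$ and $p_w\,dx$ differ by at most $\eta r^d$ on each cube of a grid with side $r$. It holds w.o.p. because $n\eta^2r^d\ge n^{1/50}$. On $\mathcal E$ we have $N_0-N_1\ge n/C$, and balls of radius $t\ge r$ have $P_w$-mass at most $Ct^d$. Moreover, every Lipschitz $\psi$ vanishing outside such a ball satisfies
$$
\Big|\int\psi\,(dP_w-p_w\,dx)\Big|\le Ct^d\{\eta\|\psi\|_\infty+r\operatorname{Lip}(\psi)\}.\tag{S2}
$$

**Green functions.** Let $O$ be a smooth convex open set that contains $\{\pi=1/2\}$ and has closure in the interior of $\mathcal X$. For smooth positive $p$, the Dirichlet Green function $G$ of $-\operatorname{div}(p\nabla\cdot)$ on $O$ is symmetric and nonnegative. On compact subsets of $O$, it has the singularity of the Newtonian kernel, and $|\nabla_x^kG(y,x)|\le C|x-y|^{2-d-k}$ for $k=1,2$ (Miranda, 1970). The Green operator maps $L^2$ boundedly to $H^2$ (Gilbarg and Trudinger, 2001, Theorem 8.12), which embeds in $C^{1/2}$ for $d\le3$. By duality,
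$$
\|G(y,\cdot)\|_2\le C,\qquad\|G(y,\cdot)-G(y',\cdot)\|_2\le C|y-y'|^{1/2}.\tag{S3}
$$
In particular, $y\mapsto\zeta\{G(y,\cdot)\}$ has a continuous version. With $p=f/2$, this provides a field $V$ for Definition 2 on all of $O$.

## S2 Proof of Lemma 1

Regard the treated as buyers and the controls as sellers. Let the value of a pair be a constant minus its cost, with the constant so large that every buyer is assigned. Two results on assignment games apply.

- If each seller charges its marginal contribution to the total value, every optimal assignment gives each buyer a seller that maximizes value minus charge (Demange, 1982; Leonard, 1983).
- A buyer's marginal contribution does not increase when another buyer is added or a seller is removed (Shapley, 1962).

The formula in (i) follows by minimizing over the partner of the new unit, and the first result gives the rest of (i). Where $u$ is differentiable, every minimizing $j$ has $\nabla u(x)=x-X_j$, which gives (ii). The second result gives the monotonicity in (iii).

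Distinct matchings have costs that are distinct polynomials in the covariates, so optimal matchings are almost surely unique. Consider the symmetric difference of the optimal matchings before and after a change. A component not containing the added or removed unit could be switched in either matching, contradicting uniqueness. The difference is thus empty, if a leftover control was removed, or else a single alternating path that ends at a previously leftover control. ∎

## S3 Proof of Proposition 1

### S3.1 Overview of proof

Monotonicity of prices and continuity of (1) in the domain (Lemma S2) reduce the proposition to smooth scores (Lemma S1). For these, Lemma S3 gives a crude bound on prices. Lemma S4 shows that squared match distances are much smaller than any such bound. Lemma S5 uses this to linearize the price in the uniform norm. The linearization improves the bound on prices, and finitely many repetitions bring its error below $n^{-1/2}$.

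### S3.2 Definitions

Let $M=\max_{\mathcal X}u$. Let $\ell$ be the largest distance between a point $x\in\mathcal X$ and a control attaining the minimum in Lemma 1(i). Then $\ell^2\le2M$, the price is $\ell$-Lipschitz, and no match is longer than $\ell$. Lemma 1(i) also gives
$$
u(X_j)\le v_j,\qquad c(X_i,X_{m(i)})\le u(X_i)-u(X_{m(i)}),\qquad u(x)\le c(x,X_j)\ \text{ for leftover } j.\tag{S4}
$$
Thus $u$ vanishes at leftover controls. Because $p_1\le p_0$, it follows from (S2) that, on $\mathcal E$,
$$
\frac1n\sum_{i\in\mathcal T}c(X_i,X_{m(i)})\le\int u\,d(P_1-P_0)\le C(\eta M+r\sqrt M).\tag{S5}
$$

Write $\mathcal S_A[V]$ for the right side of (1) with an open set $A$ in place of $D$, extended by zero. It is increasing in $A$, and it is positively homogeneous and $2$-Lipschitz in $V$ for the uniform norm. For small $\delta>0$, let $D_{\pm\delta}$ be the set where the signed distance to $D$ is below $\pm\delta$. Let $A_\delta$ be the union of $D_\delta$ and a smooth neighborhood of the null set in Condition 2. Choose that neighborhood to have volume at most $\delta$ and closure in $O\setminus\bar D_\delta$.

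Generate treatments as $W_i=\mathbb 1\{\upsilon_i\le\pi(X_i)\}$, with $\upsilon_i$ independent and uniform on $[0,1]$. Take $\zeta(\varphi)$ to be the limit of $n^{-1/2}\sum_i\operatorname{sign}(1/2-\upsilon_i)\varphi(X_i)$. Convergence is called *joint* if it holds together with that of any finitely many centered, normalized sums of square-integrable functions of $(X_i,\upsilon_i)$.

Call a score satisfying Condition 2 *smooth* if it is infinitely differentiable and $\{\pi=1/2\}=\bar D$.

### S3.3 Main proof

Fix $\delta$, and choose smooth scores $\pi^-\le\pi\le\pi^+$ that equal one-half exactly on $\bar D_{-\delta}$ and $\bar A_\delta$, respectively. This is possible because $\pi$ is bounded away from zero, and away from one-half outside $A_\delta$. Generate all three samples from the same $(X_i,\upsilon_i)$. Turning a control into a treated unit amounts to a removal and an addition, so Lemma 1(iii) gives $u^-\le u\le u^+$ w.o.p.

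By Lemma S1, $(\sqrt n\,u^-,\sqrt n\,u^+)$ converges jointly to $(\mathcal S_{D_{-\delta}}[V],\mathcal S_{A_\delta}[V])$. By Lemma S2, both limits tend uniformly to $U$ as $\delta\to0$. Hence $\sqrt n\,u$ converges jointly to $U$. The bound on $u^+$ in Lemma S1 also gives
$$
M\le\theta^{-1/4}n^{-1/2}\quad\text{w.o.p.}\tag{S6}
$$
∎

### S3.4 Proofs of Lemmas S1 and S2

For a smooth score, let $L_\pi=-\operatorname{div}(p_1\nabla\cdot)$, and use $G$ and $\xi$ for its Green function on $O$ and its diffusion. Since $L_\pi=L$ on $\bar D$, this does not alter $\mathcal S_D$. Fix a compact neighborhood $K\subset O$ of $\bar D$ and a nonnegative $\chi\in C_c^\infty(O)$ that equals one near $K$. Let $J_h$ be a standard radial mollifier supported in the ball of radius $h$, and put
$$
g_y=\chi\cdot\{J_h*G(y,\cdot)\}.
$$
For any finite signed measure $\lambda$, the function $y\mapsto\int g_y\,d\lambda$ is smooth. For small $h$, applying $L_\pi$ to it gives $J_h*\lambda$ on $K$.

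**Lemma S1.** *If the score is smooth, then (S6) holds and $\sqrt n\,u$ converges jointly to $U$. The convergence is simultaneous for any two smooth scores.*

*Proof.* Begin with Poisson sampling. Suppose $M\le\beta$ w.o.p. for a nonrandom $\beta\in[n^{-1/2},n^{-1/200}]$, and take $h$ as in Lemma S5. Define
$$
V_n(y)=\int g_y\,\{dP_1-dP_0-(p_1-p_0)dx\},\qquad w(y)=\int g_y\,\{d\Lambda-(p_0-p_1)dx\}.
$$
With $e=\theta^{1/2}\beta$, Lemma S5 says that $|u-V_n-w|\le e$ on $K$ w.o.p. Fix $\delta$ with $\bar D_\delta\subset K$. We claim that, w.o.p.,
$$
\mathcal S_{D_{-\delta}}[V_n]-2e\le u\le\mathcal S_{D_\delta}[V_n]+3e\quad\text{on }\mathcal X.\tag{S7}
$$

On $D_{-\delta}$ we have $L_\pi w=J_h*\Lambda\ge0$. For $y\in D_{-\delta}$ and any $T\le T_{D_{-\delta}}$, Dynkin's formula and $u\ge0$ give
$$
w(y)\ge E_yw(\xi_T)\ge-E_yV_n(\xi_T)-e .
$$
This proves the lower bound, which is trivial outside $D_{-\delta}$.

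Outside $D_\delta$, Lemma S4 gives $u\le\theta\beta\le e$. For $y\in D_\delta$, let $T$ be the first time the diffusion leaves $D_\delta$ or comes within $h$ of a leftover control. Until then $L_\pi w=-J_h*(p_0-p_1)\le0$. At that time, $u(\xi_T)\le\max(\theta\beta,h^2/2)\le e$ by (S4). Therefore
$$
w(y)\le E_yw(\xi_T)\le-E_yV_n(\xi_T)+2e,
$$
which proves the upper bound.

We have $\|J_h*\psi\|_\infty\le Ch^{-3/2}\|\psi\|_2$ and $nh^3\ge1$. Hence (S1) and (S3) give
$$
\|\sqrt nV_n(y)\|_q\le C_q,\qquad\|\sqrt n\{V_n(y)-V_n(y')\}\|_q\le C_q|y-y'|^{1/2}.
$$
By Kolmogorov's criterion, $\sqrt nV_n$ is tight in $C(\bar O)$, and its uniform norm has bounded moments of all orders. In particular, $\|V_n\|_\infty\le\theta^{-1/8}n^{-1/2}$ w.o.p. Now (S7) yields
$$
M\le2\|V_n\|_\infty+3\theta^{1/2}\beta\le\max(\theta^{-1/4}n^{-1/2},\theta^{1/4}\beta)\quad\text{w.o.p.}
$$
Start from $\beta=n^{-1/200}$, as Lemma S3 permits. A bounded number of repetitions gives (S6). One more gives (S7) with $e=\theta^{1/4}n^{-1/2}$. Both statements carry over to fixed sample sizes, where the moment bounds also hold.

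By (S7), tightness and Lemma S2, $\sqrt n\,u-\mathcal S_D[\sqrt nV_n]$ tends uniformly to zero in probability. Since $g_y\to\chi G(y,\cdot)$ in $L^2$, the multivariate central limit theorem shows that $\sqrt nV_n$ converges jointly to a continuous field $V'$, simultaneously for any two scores. For $\varphi\in C_c^\infty(D)$, we have $\int\chi(x)G(y,x)L\varphi(y)\,dy=\varphi(x)$, so $\int V'L\varphi=\zeta(\varphi)$. Thus $LV'=\zeta$ on $D$, and $\mathcal S_D[V']=U$. ∎

**Lemma S2.** *For the diffusion of either $L$ or $L_\pi$, $\|\mathcal S_{A_\delta}[V]-\mathcal S_{D_{-\delta}}[V]\|_\infty\to0$ as $\delta\to0$, uniformly over $V$ in compact subsets of $C(\bar O)$.*

*Proof.* Truncate a stopping time at the exit from $D_{-\delta}$. By the strong Markov property, the difference is at most
$$
\sup_{z\in A_\delta\setminus D_{-\delta}}E_z\max_{t\le T_{A_\delta}}|V(z)-V(\xi_t)|.
$$
It suffices that the expected exit times from these points vanish uniformly. From $D_\delta\setminus D_{-\delta}$ they are at most $C\delta$, by the boundary gradient estimate on the uniformly smooth sets $D_\delta$. From the neighborhood of the null set they are at most the integral of $G(z,\cdot)$ over that neighborhood, which is at most $C\sqrt\delta$ by (S3). ∎

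### S3.5 Proofs of Lemmas S3 and S4

**Lemma S3.** *On $\mathcal E$, $M\le n^{-1/200}$.*

*Proof.* A leftover control exists, so $M\le C$ by (S4), and the left side of (S5) is at most $C\eta$. Put $t=\eta^{1/5}$. Each ball of radius $t$ centered in $\mathcal X$ has $P_1$-mass at least $t^d/C$. It therefore contains a treated unit $i$ whose match costs at most $C\eta t^{-d}\le Ct^2$. For such a unit and $|x-X_i|\le3t$,
$$
u(x)\le c(x,X_{m(i)})+v_{m(i)}\le u(X_i)+Ct^2.
$$
Any point of $\mathcal X$ can be reached from a leftover control through at most $C/t$ such units, so $M\le Ct=Cn^{-1/125}$. ∎

**Lemma S4.** *Let the score be smooth and $n^{-1/2}\le\beta\le n^{-1/200}$. There is a constant $C_0\ge1$ such that, on $\mathcal E\cap\{M\le\beta\}$, we have $\ell^2\le C_0\theta\beta$, and $u(x)\le\theta\beta$ wherever $\pi(x)\le1/2-\theta^4$.*

*Proof.* Fix $x_0\in\mathcal X$ and let $\rho=p_1(x_0)/p_0(x_0)\le1$. Move $x_0$ to the origin, and divide lengths by $\sqrt\beta$, costs and prices by $\beta$, and masses by $p_0(x_0)\beta^{d/2}$. Keep the same symbols. Now $0\le u\le1$, the price is $\sqrt2$-Lipschitz, and matches have length at most $\sqrt2$. Write $(x,y)$ for a matched pair, with $x$ treated, and $B(z,t)$ for the ball with center $z$ and radius $t$.

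Suppose $\psi$ vanishes outside $B(0,\theta^{-6})$ and has uniform norm and Lipschitz constant at most $\theta^{-4}$. Then (S2), smoothness of $p_w$ and $\sqrt\beta\le\theta^{250}$ give
$$
\Big|\int\psi\,dP_1-\rho\int_{\mathcal X}\psi\Big|+\Big|\int\psi\,dP_0-\int_{\mathcal X}\psi\Big|\le C\theta^{-22}\Big(\eta+\frac r{\sqrt\beta}+\theta^{-6}\sqrt\beta\Big)\le\theta^{200}.\tag{S8}
$$
We must show that any control attaining the minimum for $u(0)$ has squared distance at most $C\theta$ from the origin.

*Case 1: $\pi(x_0)\le1/2-\theta^4$.* Here $\rho\le1-2\theta^4$. Let $\omega(x)=\{\exp(-\theta^5|x|)-\exp(-1/\theta)\}_+$. Matched pairs satisfy $u(y)\le u(x)$ and $\omega(y)\le\exp(2\theta^5)\omega(x)+\exp(-1/\theta)$. Sum over the pairs with $\omega(y)>0$. Since $u$ vanishes at leftover controls,
$$
\int\omega u\,dP_0\le\exp(2\theta^5)\int\omega u\,dP_1+\theta^{200}.
$$
By (S8), $\theta^4\int_{\mathcal X}\omega u\le C\theta^{200}$. Lipschitz continuity of $u$ and convexity of $\mathcal X$ give $\int_{\mathcal X}\omega u\ge u(0)^{d+1}/C$. Hence $u(0)\le\theta$, which proves both claims at $x_0$.

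*Case 2: $\pi(x_0)>1/2-\theta^4$.* Here $\rho\ge1-4\theta^4$. The score is bounded away from one-half near $\partial\mathcal X$, so the rescaled $\mathcal X$ contains $B(0,\theta^{-6})$. Define
$$
v(y)=\max_{x\in\mathcal X}\{u(x)-c(x,y)\}.
$$
On $\mathcal X$, this function is $\sqrt2$-Lipschitz and satisfies $u\le v\le1$. By Lemma 1(i), it vanishes at leftover controls, and $v(y)=u(x)-c(x,y)$ for matched pairs. The functions
$$
\Phi(x)=|x|^2/2-u(x),\qquad\Psi(y)=|y|^2/2+v(y)
$$
are convex, and matched pairs satisfy $y\in\partial\Phi(x)$ and $x\in\partial\Psi(y)$. We show that $u$ is nearly superharmonic, that $v$ is nearly subharmonic, and that their averages nearly agree. The first step is a counting version of the comparison principle for the Monge–Ampère equation.

*Step 1.* Let $|z|\le3/\theta$. We claim that no quadratic polynomial $Q$ with $\Delta Q\le d-\theta^3$ has $Q(z)=\Phi(z)$ and $Q\ge\Phi$ on $B(z,\theta^{13})$. The same is claimed for $\Psi$ if $v(z)>2\theta^{13}$.

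Suppose such a $Q$ exists for $\Phi$. It touches a supporting plane of $\Phi$ from above, so it is convex and $\nabla Q(z)\in\partial\Phi(z)$. Add $\theta^3|x-z|^2/(4d)$ to $Q$. The eigenvalues of $\nabla^2Q$ are now at least $\theta^3/(2d)$ and sum to at most $d-\theta^3/2$. The inequality of arithmetic and geometric means gives $\det\nabla^2Q\le1-\theta^3/(2d)$. On the ball, the gap $\gamma=Q-\Phi$ satisfies
$$
\theta^3|x-z|^2/(4d)\le\gamma(x)\le d|x-z|^2/2.
$$
Let $\gamma_0=\theta^{29}/(4d)$, and set $\psi=(\gamma_0-\gamma)_+$ on the ball and zero elsewhere. It vanishes on the boundary of the ball, and $\int\psi\ge\gamma_0^{1+d/2}/C\ge\theta^{73}$. Both $\psi$ and $\tilde\psi=\psi\circ(\nabla Q)^{-1}$ are $C\theta^{-3}$-Lipschitz and vanish outside $B(z,2)$, so (S8) applies to them.

Take a matched pair with $\psi(x)>0$. The function $x'\mapsto Q(x')-\Phi(x)-y\cdot(x'-x)$ is convex, dominates $\gamma$, equals $\gamma$ at $x$, and is minimized at $(\nabla Q)^{-1}(y)$. Hence $\gamma\le\gamma(x)<\gamma_0$ on the segment from $x$ to that minimizer. The segment therefore stays in the ball, and $\tilde\psi(y)\ge\psi(x)$. Because no control is used twice, $\int\psi\,dP_1\le\int\tilde\psi\,dP_0$. By (S8),
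$$
(\rho-\det\nabla^2Q)\int\psi\le2\theta^{200}.
$$
The left side is at least $\theta^{76}/C$, a contradiction.

For $\Psi$, the assumption on $v(z)$ makes $v$ positive on the ball, so all controls there are matched. The same argument applies with the two groups exchanged, and with $1-\rho\det\nabla^2Q$ as the factor in the last display.

*Step 2.* Let $|a|\le2$ and $1/\theta\le t\le2/\theta$. Let $H$ be harmonic in $B(a,t)$ and equal to $u$ on its boundary. Harmonic measure seen from $x$ has second moment $t^2-|x-a|^2$ about $x$, so
$$
|H(x)-u(x)|\le\{2(t^2-|x-a|^2)\}^{1/2}.
$$
This is at most $C\theta$ within distance $\theta^3$ of the boundary.

Let $z$ minimize $u-H-\theta^3|x-a|^2$ on the closed ball, and suppose it is farther than $\theta^3$ from the boundary. Since $0\le H\le1$, the third derivatives of $H$ on $B(z,\theta^{13})$ are at most $C\theta^{-9}$. Its second-order Taylor polynomial at $z$ thus has error at most $C\theta^4|x-z|^2$ there. It follows that $\Phi$ is touched from above on that ball by a quadratic with Laplacian at most $d-2d\theta^3+C\theta^4$, contradicting Step 1. So $z$ is within $\theta^3$ of the boundary, and the minimum is at least $-C\theta$. In particular, $u(a)\ge H(a)-C\theta$.

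Next let $H$ have boundary values $v$, and maximize $v-H+\theta^3|x-a|^2$. By the same argument for $\Psi$, the maximizer is within $\theta^3$ of the boundary or has $v\le2\theta^{13}$. Since $H\ge0$, the maximum is at most $C\theta$ in both cases. Hence $v(a)\le H(a)+C\theta$.

In each inequality, $H(a)$ is a spherical mean. Average over $t$ with a radial probability density $\omega$ supported on $1/\theta\le|x|\le2/\theta$ and satisfying $|\nabla\omega|\le C\theta^{d+1}$. Translating $\omega$ by $a$ changes it by at most $C\theta$ in $L^1$, so
$$
u(a)\ge\int\omega u-C\theta,\qquad v(0)\le\int\omega v+C\theta.\tag{S9}
$$

*Step 3.* Matched pairs have $v(y)\le u(x)$ and $|\omega(x)-\omega(y)|\le C\theta^{d+1}$, and $v$ vanishes at leftover controls. Therefore $\int\omega v\,dP_0\le\int\omega u\,dP_1+C\theta$. With (S8) and (S9), this gives
$$
u(0)\le v(0)\le u(a)+C\theta\qquad\text{for }|a|\le2.
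$$
If control $j$ attains the minimum for $u(0)$, then $|X_j|\le\sqrt2$, and
$$
c(0,X_j)=u(0)-v_j\le u(0)-u(X_j)\le C\theta.
$$
∎

### S3.6 Proof of Lemma S5

**Lemma S5.** *Consider Poisson sampling with a smooth score. Suppose $M\le\beta$ w.o.p. for a nonrandom $\beta\in[n^{-1/2},n^{-1/200}]$, and let $h=(C_0\theta\beta)^{1/2}$. Then, w.o.p.,*
$$
\sup_{y\in K}\Big|u(y)-\int g_y\,dI\Big|\le\theta^{1/2}\beta.
$$

*Proof.* By Lemma S4, $\ell\le h$ w.o.p. Note that $r\le h\le\theta$ and $nh^3\ge1$. Fix $y\in K$ and write $g=g_y$. The Green function bounds give $0\le g\le C(h+|x-y|)^{-1}$ and $|\nabla^kg|\le C(h+|x-y|)^{2-d-k}$ for $k=1,2$. Hence
$$
\|g\|_\infty\le C/h,\quad\|\nabla g\|_\infty\le C/h^2,\quad\|\nabla g\|_2^2\le C/h,\quad\int g|\nabla g|\le C\log n.\tag{S10}
$$
Define
$$
R=\int g\,dI-(J_h*u)(y),\qquad S=\frac1n\sum_{i\in\mathcal T}\nabla g(X_i)\cdot(X_i-X_{m(i)})-\int p_1\nabla g\cdot\nabla u,
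$$
and put $\epsilon=h^2\log n$.

*Step 1: $|R-S|\le C\epsilon$ w.o.p.* After integration by parts, $R-S$ is a Taylor remainder plus $\int u\{L_\pi g-J_h(\cdot-y)\}$. On $\mathcal E\cap\{M\le\beta\}$, the remainder is at most
$$
Ch^2\int(h+|x-y|)^{-d}\,dP_1\le C\epsilon.
$$
For the other term, let $\Gamma=G(y,\cdot)$ and $k=\nabla\log p_1$. Mollifying the equation $-\Delta\Gamma-k\cdot\nabla\Gamma=\delta_y/p_1(y)$ gives, on the support of $\chi$,
$$
\frac{L_\pi(J_h*\Gamma)}{p_1}=\frac{J_h(\cdot-y)}{p_1(y)}+J_h*(k\cdot\nabla\Gamma)-k\cdot(J_h*\nabla\Gamma).
$$
The functions $k$ and $p_1$ are Lipschitz, and $\nabla\Gamma$ is integrable. So $\chi L_\pi(J_h*\Gamma)-J_h(\cdot-y)$ has $L^1$ norm at most $Ch$, and it contributes at most $Ch\beta\le Ch^2$. The remaining terms of $L_\pi g$ contain derivatives of $\chi$. They are bounded and supported away from $\bar D$, where $u\le\theta\beta\le h^2$ by Lemma S4.

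*Step 2: moments of $R$.* Let $q$ be even and $F=R^{q-1}$. Mecke's formula and Lemma 1(ii) give
$$
E(SF)=E\int(F^{+x}-F)\,\nabla g\cdot\nabla u\;p_1\,dx\le h\,E\int|F^{+x}-F|\,|\nabla g|\,p_1\,dx.
$$
Write $|F^{+x}-F|=2(F^{+x}-F)_+-(F^{+x}-F)$, and bound the two parts separately.

Adding a treated unit at $x$ adds one matched control and lowers no price. Because $g$ and $J_h$ are nonnegative, $R^{+x}-R\le g(x)/n$, however long the chain of rematches. Since $F$ increases with $R$ and $\|g\|_\infty/n\le C\epsilon$,
$$
(F^{+x}-F)_+\le q(|R|+C\epsilon)^{q-2}g(x)/n.
$$
By (S10) and $(h/n)\log n\le\epsilon^2$, the first part contributes at most $C_q\epsilon^2(\|R\|_q+\epsilon)^{q-2}$.

For the second part, Mecke's formula gives
$$
h\,E\int(F^{+x}-F)|\nabla g|\,p_1\,dx=h\,E\Big\{F\int|\nabla g|\,(dP_1-p_1dx)\Big\}.
$$
By Hölder's inequality, (S1) and (S10), its absolute value is at most
$$
C_q\{(h/n)^{1/2}+(nh)^{-1}\}\|R\|_q^{q-1}\le C_q\epsilon\|R\|_q^{q-1}.
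$$
Together with Step 1,
$$
\|R\|_q^q=E\{(R-S)F\}+E(SF)\le C_q\epsilon(\|R\|_q+\epsilon)^{q-1},
$$
so $\|R\|_q\le C_q\epsilon\le C_q\theta\beta\log n$, uniformly in $y$.

As $q$ is arbitrary, Markov's inequality gives $|R|\le\theta^{1/2}\beta/3$ w.o.p. on any net in $K$ of polynomial size. On $\mathcal E$, the Lipschitz constant of $R$ in $y$ is polynomial in $n$, so a fine enough net gives twice this bound on all of $K$. Finally, $|J_h*u-u|\le h\ell\le h^2\le\theta^{1/2}\beta/3$ on $K$. ∎

## S4 Proof of Proposition 2

**Imbalance.** Integrate by parts separately on $D$ and $\mathcal X\setminus\bar D$. This gives a nonrandom finite signed measure $\kappa$, equal to $L\varphi\,dx$ on $D$, such that $\int p_1\nabla\varphi\cdot\nabla u=\int u\,d\kappa$. As $U$ vanishes outside $D$, the variable $\sqrt n\int u\,d\kappa$ converges jointly to $\int_DU\,L\varphi$. To prove (2), it thus suffices that $\sqrt nR\to0$ in probability, where now
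$$
R=\int\varphi\,dI-\int u\,d\kappa.
$$

Let a superscript $i$ indicate that unit $i$ is deleted. Let $u^{i,w}$ be the price when $W_i$ is set to $w$. By Lemma 1(iii), both $u$ and $u^i$ lie between $u^{i,0}$ and $u^{i,1}$. As in the Margulis–Russo formula for monotone functions,
$$
E[\{W_i-\pi(X_i)\}u(x)]=E[\pi(X_i)\{1-\pi(X_i)\}\{u^{i,1}(x)-u^{i,0}(x)\}].
$$
Sum over $i$ and use the Cauchy–Schwarz inequality and (S6):
$$
\sum_iE|u(x)-u^i(x)|\le C\sqrt n\,\|M\|_2\le C\theta^{-1/4}.\tag{S11}
$$
Deleting a unit changes $\int\varphi\,dI$ by at most $2\|\varphi\|_\infty/n$, again by Lemma 1(iii). Hence $\sum_iE|R-R^i|\le C\theta^{-1/4}$.

Let
$$
a_i=W_i\nabla\varphi(X_i)\cdot\nabla u^i(X_i)-\int p_1\nabla\varphi\cdot\nabla u^i .
$$
This variable has mean zero given the other units. Also $|a_i|\le n^{-1/5}$ w.o.p., by (S6) and $\ell^2\le2M$ for the reduced sample. Lemma 1(ii) and Taylor's theorem give
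$$
R=\frac1n\sum_ia_i+\frac1n\sum_i\int(u^i-u)\,d\kappa+O\Big\{\frac1n\sum_{i\in\mathcal T}c(X_i,X_{m(i)})\Big\}.
$$
The last two terms are $o(n^{-1/2})$ in $L^1$ by (S11), (S5) and (S6). With $F=\tanh(\sqrt nR)$, we have $E(a_iF^i)=0$, so
$$
E(\sqrt nR\,F)=n^{-1/2}\sum_iE\{a_i(F-F^i)\}+o(1)\le n^{-1/5}\sum_iE|R-R^i|+o(1)\to0.
$$
The function $t\tanh t$ is nonnegative and bounded away from zero outside each neighborhood of the origin. This proves (2), with joint convergence.

**The estimator.** With $\varepsilon_i=Y_i-\mu_{W_i}(X_i)$,
$$
\frac{N_1}{\sqrt n}(\hat\tau-\tau)=\frac1{\sqrt n}\sum_iW_i\{\tau(X_i)-\tau\}+\sqrt n\int\mu_0\,dI+\frac1{\sqrt n}\sum_{i\in\mathcal T}(\varepsilon_i-\varepsilon_{m(i)}).
$$
The first term is centered by unconfoundedness, and it converges jointly with the second. Given covariates and treatments, the third term is a sum of independent centered variables with bounded fourth moments. Because $\ell\to0$ in probability and $\sigma_0^2$ is continuous, its conditional variance tends to $\bar\pi E\{\sigma_1^2(X)+\sigma_0^2(X)\mid W=1\}$. By Lyapunov's theorem, applied conditionally, it has a normal limit that is independent of the other limits.

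Dividing by $N_1/n\to\bar\pi$ gives $Z+B$, and the covariance of $Z$ with $\zeta$ comes from the first term. Lastly, the pair differences equal $\tau(X_i)+\varepsilon_i-\varepsilon_{m(i)}+O(\ell)$. The conditional Chebyshev inequality and the law of large numbers then give $\hat s^2\to s^2$. ∎

## S5 Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* Choose the solution $V$ that vanishes on $\partial D$.

(i) If $L\mu_0=0$ on $D$, then $B=0$. Otherwise, some nonnegative $\varphi\in C_c^\infty(D)$ has $\int\varphi L\mu_0\ne0$. Both $0$ and $\varphi$ are in the Cameron–Martin space of $V$, and so in the support of its law. We have $\mathcal S_D[0]=0$ and $\mathcal S_D[\varphi]=\varphi$. Thus $B$, a continuous function of $V$, takes different values at two points of the support.

(ii) The choices $T=0$ and $T=T_D$ give $U\ge\max(V,0)$. Since $V(x)$ has positive variance in $D$, we get $E(B)>0$. It also follows that $Z+B\ge Z+tB_0$ for all $t\in[0,1]$, where $B_0=\bar\pi^{-1}\int_DV\,L\mu_0$ is jointly Gaussian with $Z$ and has positive variance. Stochastically ordered normal laws have equal variances, as a comparison of both tails shows. If $Z+B$ were normal, $\operatorname{var}(Z+tB_0)$ would therefore be constant on $[0,1]$. But it is strictly convex in $t$.

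(iii) Here $Z$ is independent of $B$. The limiting coverage is $\Pr(|Z+B|\le z_{1-\alpha/2}s)$. Conditionally on $B$, this probability is at most $1-\alpha$, with equality only when $B=0$. Part (i) completes the proof. ∎

*Proof of Proposition 3.* Under the original population, the log likelihood ratio is
$$
\sum_i\log\{1+2n^{-1/2}(2W_i-1)b(X_i)\}=n^{-1/2}\sum_i2(2W_i-1)b(X_i)-2\int b^2f+o_p(1).
$$
It converges to $\zeta(2b)-2\int b^2f$, jointly with the statistics in Propositions 1 and 2. The two sequences of populations are thus contiguous. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the new limit law is the old one weighted by the exponential of this limit. By the Cameron–Martin formula, the weighting shifts $\zeta$ by $2bf$ and $Z$ by $\bar\pi^{-1}\int_D\{\tau(x)-\tau\}bf\,dx$. The latter shift is also the limit of $\sqrt n$ times the change in the treatment effect of the treated, so recentering cancels it. Consistency of $\hat s^2$ is preserved by contiguity.

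For the limits stated after the proposition, the new field is $V+bw$, where $Lw=2f$ and $w=0$ on $\partial D$. As $b\to\infty$, homogeneity and continuity give $U/b\to\mathcal S_D[w]=w$. As $b\to-\infty$, any smooth $\varphi$ eventually has $L(\varphi+bw)\le0$, so $\mathcal S_D[\varphi+bw]=0$ and $U\le2\|V-\varphi\|_\infty$. The right side can be made arbitrarily small. ∎
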